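# Maximal sums of monotone operators of type (D) in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a maximal monotone sum of two operators of Gossez type (D) on a real Banach space is again of type (D), when no qualification condition is assumed. The answer is positive if the domain of the sum has nonempty interior in its closed affine hull. This follows from a local characterization of type (D), valid for maximal monotone operators whose domain has nonempty interior. The answer is also positive for linear operators on quasi-reflexive spaces. In general it is negative. Every nonreflexive space carries a counterexample in which one summand is the normal cone of a closed hyperplane, and every non-quasi-reflexive space carries a linear one. Thus the property characterizes reflexivity, and its linear version characterizes quasi-reflexivity.

**Key words.** Maximal monotone operators, type (D), calculus rules, Fitzpatrick function, quasi-reflexive spaces.

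**Mathematics Subject Classification (2020):** 47H05 - 49J53 - 46B10

## 1 Introduction

Let $f,g$ be lower semicontinuous (lsc) proper convex functions on a Banach space $X$, with intersecting domains. Correa, Hantoute and Jourani [6] proved that the approximate sum rule for $\partial(f+g)$ holds with norm closures exactly when $f^*\square g^*$ has the same norm and weak* closures (see also [7]). In particular, if $\partial f+\partial g$ is maximal monotone, then this closure condition holds. A sum rule at the points of $X$ thus determines what happens in $X^{**}$, without any qualification condition.

We study this phenomenon for monotone operators. The appropriate class is Gossez's type (D) [11], which contains the subdifferentials of lsc proper convex functions and all maximal monotone operators on reflexive spaces. Rockafellar's sum theorem fails for general maximal monotone operators (Yang [25]; see also [3]). For operators of type (D), the usual qualification conditions make the sum both maximal and of type (D) [17, 24]. The analogue of the closure condition of [6] also makes a maximal sum of type (D) (Theorem C below). So the necessity theorem of [6] leads to the following question.

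*If $S$ and $T$ are of type (D) and $S+T$ is maximal monotone, is $S+T$ of type (D)?*

We prove the following.

1. The answer is yes, in every Banach space, if $\operatorname{dom}S\cap\operatorname{dom}T$ has nonempty interior in its closed affine hull (Theorem 5).
2. The answer is no in every nonreflexive space, even when $T$ is the normal cone of a closed hyperplane (Theorem 6).
3. The answer is yes for all linear $S,T$ if and only if $\dim X^{**}/X<\infty$ (Theorem 10).

In the positive results maximality of the sum is a hypothesis, and the conclusion is type (D), not the closure condition itself. Maximal monotone operators which are not of type (D) have been known since Gossez [12]; see also [1, 4]. The point of our examples is that they are sums of two operators of type (D). Their defect cannot be detected by bounded nets in the graph, and appears only after two successive weak* limits.

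Section 2 contains the notation and the closure condition. In Section 3 we show that, for operators whose domain has nonempty interior, type (D) can be checked locally or on countably many pieces of the graph, and we deduce the first result. Sections 4 and 5 contain the second and third results.

## 2 Preliminary results and notation

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, viewed inside $X^{**}$. Operators are identified with their graphs in $X\times X^*$. An operator is *linear* if its graph is a subspace, and *skew* if the duality product vanishes on its graph. For $W\subset X$ we put $M|_W:=M\cap(W\times X^*)$. The normal cone of a closed subspace $Y$ is $N_Y:=Y\times Y^\perp$. The weak* topology $w^*$ on $X^{**}\times X^*$ is $\sigma(X^{**},X^*)\times\sigma(X^*,X)$.

By [16], Gossez's definition is equivalent to Simons' condition (NI) [22], which we adopt: $M$ is *of type (D)* if it is maximal monotone and
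$$\inf_{(y,y^*)\in M}\langle z-y,x^*-y^*\rangle\le0\qquad\forall (z,x^*)\in X^{**}\times X^*.\tag{1}$$
The Fitzpatrick function [10] of $M$, extended to $X^{**}\times X^*$, is
$$\Phi_M(z,x^*):=\sup_{(y,y^*)\in M}\{\langle z,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\}.$$
It is convex and $w^*$-lsc, and (1) says that it majorizes the duality product. If $M$ is maximal monotone, $\Phi_M$ majorizes the duality product on $X\times X^*$, with equality exactly on $M$.

The following result is due to Marques Alves and Svaiter [14, 15]; see also [24].

**Theorem A:** *Let $h$ be a proper lsc convex function on $X\times X^*$. If $h$ majorizes the duality product on $X\times X^*$, and $h^*$ majorizes it on $X^*\times X^{**}$, then $\{(x,x^*)\mid h(x,x^*)=\langle x,x^*\rangle\}$ is of type (D).*

Put
$$\mathcal E_0(M):=\operatorname{co}\{(y,y^*,t)\mid (y,y^*)\in M,\ t\ge\langle y,y^*\rangle\},$$
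and let $\mathcal E(M)$ be its $w^*$-closure in $X^{**}\times X^*\times\mathbb R$. For monotone $M$ we have $\mathcal E(M)\subset\operatorname{epi}\Phi_M$. We shall use the following known form of Theorem A.

**Theorem B:** *A maximal monotone operator $M$ is of type (D) if and only if $\langle z,x^*\rangle\le t$ for all $(z,x^*,t)\in\mathcal E(M)$.*

**Proof.** Necessity follows from $\mathcal E(M)\subset\operatorname{epi}\Phi_M$. For sufficiency, apply Theorem A to the restriction $h$ of $\Phi_M$ to $X\times X^*$. Up to the order of the variables, $\operatorname{epi}h^*=\mathcal E(M)$. ■

For two operators $S,T$ consider the partial inf-convolution
$$\Phi_{S,T}(z,x^*):=\inf_{u^*\in X^*}\{\Phi_S(z,u^*)+\Phi_T(z,x^*-u^*)\}.$$
The analogue of the closure condition of [6] is
$$\overline{\Phi_{S,T}}^{\,w^*}=\overline{\Phi_{S,T}}^{\,\|\cdot\|}.\tag{2}$$

**Theorem C:** *If $S,T$ are of type (D), $S+T$ is maximal monotone and (2) holds, then $S+T$ is of type (D).*

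**Proof.** The convex function $\Phi_{S,T}$ majorizes the duality product, and hence so does its norm closure. It equals the duality product on $S+T$, so the epigraph of its $w^*$-closure contains $\mathcal E(S+T)$. Apply (2) and Theorem B. ■

We say that $\Sigma\subset X\times X^*$ has *property* (P) if
$$\langle z,x^*\rangle\le\liminf_i\langle y_i,y_i^*\rangle$$
for every **bounded** net $(y_i,y_i^*)$ in $\Sigma$ which $w^*$-converges to a point $(z,x^*)\in X^{**}\times X^*$. Operators of type (D) have (P), by Theorem B.

Property (P) passes to subsets, translates and finite unions. For bounded $\Sigma$, it also passes to the closure in the norm$\times w^*$ topology of $X\times X^*$. Indeed, taking this closure does not enlarge the $w^*$-closure of $\{(y,y^*,\langle y,y^*\rangle)\mid(y,y^*)\in\Sigma\}$.

**Lemma 1**

(i) *Let $M\ne\emptyset$ be an operator on a closed subspace $Y\subset X$, and put $M^X:=\{(y,x^*)\in Y\times X^*\mid(y,x^*|_Y)\in M\}$. Then $M^X$ is maximal monotone (resp., of type (D)) if and only if $M$ is.*

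(ii) *Type (D) is preserved by translations and by products of two operators. It is also preserved by every linear bijection of $X^{**}\times X^*$ which preserves the duality product and maps $X\times X^*$ onto itself.*

(iii) *Let $S$ be of type (D) on a Banach space $E$, and let $A:X\to E$ be linear and continuous. Then each set*
$$\{(x,A^*s^*)\mid (Ax,s^*)\in S,\ \|s^*\|\le n\},\qquad n\in\mathbb N,\tag{3}$$
*has (P).*

**Proof.** (i) The infimum in (1) for $M^X$ is $-\infty$ unless $z\in Y^{\perp\perp}=Y^{**}$. In that case it equals the infimum for $M$ at $(z,x^*|_Y)$. Moreover, $Y^{\perp\perp}\cap X=Y$.

(ii) This is immediate from the definitions.

(iii) Given a bounded net $(x_i,A^*s_i^*)$ in (3) converging to $(z,x^*)$, pass to a subnet which realizes the lower limit of the products and along which $s_i^*\to s^*$ weak*. Then $x^*=A^*s^*$ and $Ax_i\to A^{**}z$ weak*. Now use (P) for $S$. ■

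## 3 Calculus rules for operators of type (D)

In this section $M$ is maximal monotone and $U:=\operatorname{int}\operatorname{dom}M\neq\emptyset$. By [21], $U$ is the interior of $\overline{\operatorname{co}}\operatorname{dom}M$, and $M$ is locally bounded on $U$. We equip $M$ with the norm$\times w^*$ topology.

**Theorem 2** *Let $M$ be maximal monotone, with $U=\operatorname{int}\operatorname{dom}M\ne\emptyset$. The following assertions are equivalent:*

(i) *$M$ is of type (D);*

(ii) *$M|_U$ is a countable union of sets with (P);*

(iii) *every point of $M|_U$ has a neighborhood in $M$ with (P).*

The proof uses approximate solutions of variational inequalities. Call $W\subset U$ *admissible* if it is nonempty, closed, bounded and convex, and $M(W)$ is bounded. Then $M|_W$ is closed in the norm$\times w^*$ topology, and its values on $W$ are nonempty, convex and $w^*$-compact. For a convex Lipschitz function $k$ on $X$, write
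$$\Delta_k(y,y^*;u):=\langle y-u,y^*\rangle+k(y)-k(u).$$
For each nonempty finite $F\subset W$,
$$\text{some }(y,y^*)\in M|_{\operatorname{co}F}\text{ satisfies }\Delta_k(y,y^*;\cdot)\le0\text{ on }\operatorname{co}F.\tag{4}$$
This classical fact follows from Kakutani's theorem, applied in $\operatorname{span}F\times(\operatorname{span}F)^*$ to
$$(y,\xi)\mapsto\operatorname{argmin}_{\operatorname{co}F}(\xi+k)\times\{y^*|_{\operatorname{span}F}\mid y^*\in My\}.$$

The first lemma passes from finite sets to all of $W$. Its second step is a perturbation argument in the manner of Borwein and Preiss [2].

**Lemma 3** *Let $W$ be admissible, with diameter at most $d>0$. Let $k$ be convex and Lipschitz, $\eta>0$, and let $\Sigma\subset M|_W$ have (P). Assume that for every convex $\eta$-Lipschitz function $j$, every finite $F\subset W$ and every $\kappa>0$, some $(y,y^*)\in\Sigma$ satisfies $\Delta_{k+j}(y,y^*;\cdot)\le\kappa$ on $F$. Then some $(y,y^*)\in M|_W$ satisfies $\Delta_k(y,y^*;\cdot)\le\eta d$ on $W$.*

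**Proof.** *Step 1.* Let $l=k+j$, with $j$ convex and $\eta/2$-Lipschitz, and put
$$G_l(y):=\sup_{(u,u^*)\in M|_W}\{\langle y-u,u^*\rangle+l(y)-l(u)\}.$$
We claim that $\inf_WG_l\le0$. Suppose instead that $G_l>\delta>0$ on $W$. Let $K>0$ be a common Lipschitz constant for the functions under the supremum, and set
$$\beta:=\min\{\eta/2,\ \delta/(4d)\},\qquad c:=\beta\delta/(4K),\qquad\kappa:=\min\{c,\delta/4\}.$$

Fix a nonempty finite $F\subset W$. By compactness, there is a finite $F'\subset W$ such that each $p\in\operatorname{co}F$ satisfies
$$\langle p-u,u^*\rangle+l(p)-l(u)>\delta\quad\text{for some }(u,u^*)\in M|_{F'}.$$
Apply the assumption to $j+\beta\operatorname{dist}(\cdot,\operatorname{co}F)$, $F\cup F'$ and $\kappa$, and call the resulting pair $(y_F,y_F^*)\in\Sigma$. Let $p$ be a point of $\operatorname{co}F$ nearest to $y_F$, and let $(u,u^*)$ be associated with $p$. Monotonicity gives
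$$\delta-K\|y_F-p\|\le\langle y_F-u,u^*\rangle+l(y_F)-l(u)\le\Delta_l(y_F,y_F^*;u)\le\kappa+\beta d\le\delta/2.$$
Thus $\operatorname{dist}(y_F,\operatorname{co}F)\ge\delta/(2K)$, and so
$$\Delta_l(y_F,y_F^*;u)\le\kappa-2c\le-c\qquad\forall u\in F.$$

Order the sets $F$ by inclusion. Along a subnet, $(y_F,y_F^*)\to(z,x^*)$ weak*, $\langle y_F,y_F^*\rangle\to t$ and $l(y_F)\to t'$. Then
$$t+t'+c\le\langle u,x^*\rangle+l(u)\qquad\forall u\in W.$$
Letting $u$ run through the same subnet $(y_F)$ gives $t+c\le\langle z,x^*\rangle$. This contradicts (P) and proves the claim.

*Step 2.* Put $l_0:=k$ and $\eta_n:=2^{-n-2}\eta$. By Step 1 we can choose inductively $y_n\in W$ such that
$$G_{l_n}(y_n)\le4^{-n},\qquad\text{where }\ l_{n+1}:=l_n+\eta_n\|\cdot-y_n\|.$$
Test the inequalities for $n$ and $n+1$ with one pair $(u,u^*)\in M$, where $u=(y_n+y_{n+1})/2$, and add them. By convexity of $l_n$,
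$$\tfrac12\eta_n\|y_{n+1}-y_n\|\le2\cdot4^{-n}.$$
So $y_n$ converges to some $y\in W$. Since each $l_n-k$ is $\eta$-Lipschitz,
$$\langle y-u,u^*\rangle+k(y)-k(u)\le\eta\|y-u\|\qquad\forall(u,u^*)\in M|_W.$$
Replace $u$ by $y+s(u-y)$, divide by $s$, use the convexity of $k$, and take a $w^*$-cluster point as $s\downarrow0$. This gives $\min_{y^*\in My}\Delta_k(y,y^*;u)\le\eta d$ for each $u\in W$. By the minimax theorem, a single $y^*\in My$ works for all $u$. ■

Let $\mathcal Z$ be the set of points of $M|_U$ which have no neighborhood in $M$ with (P). It is relatively closed in $M|_U$. The next lemma shows that if a variational inequality has no approximate solution, then its finite subsystems have approximate solutions in $\mathcal Z$. Inequality (6) in its proof is an implicit discrete version of the decay of the gap function along best response dynamics [13].

**Lemma 4** *Let $W$ be admissible, $k$ convex and Lipschitz, and $\kappa>0$. Assume that no $(y,y^*)\in M|_W$ satisfies $\Delta_k(y,y^*;\cdot)\le\kappa$ on $W$. Then, for every nonempty finite $F\subset W$, some $(y,y^*)\in\mathcal Z\cap M|_W$ satisfies this inequality on $F$.*

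**Proof.** Let $d>0$ bound the diameter of $W$, and put $h:=\operatorname{dist}(\cdot,\operatorname{co}F)$. For $y\in W$, let $\lambda(y)$ be the infimum of those $L\ge0$ for which some $y^*\in My$ satisfies
$$\Delta_k(y,y^*;u)\le\kappa+Lh(u)\qquad\forall u\in W.\tag{5}$$
By $w^*$-compactness, $\lambda$ is lsc and the infimum is attained when finite. By (4), $\lambda$ is finite somewhere. Ekeland's principle gives $y\in W$ with $L:=\lambda(y)<\infty$ and
$$\lambda(v)\ge L-\frac{\kappa}{4d^2}\|v-y\|\qquad\forall v\in W.$$
The assumption implies $L>0$. Fix $y^*\in My$ satisfying (5).

For $s\ge0$ put
$$\Sigma_s:=\{(v,v^*)\in M|_W\mid\|v-y\|\le sd,\ \ \Delta_k(v,v^*;\cdot)\le\kappa\text{ on }F\}.$$
It suffices to show that the compact set $\Sigma_0$ meets $\mathcal Z$. Suppose it does not. Then $\Sigma_0$ is covered by finitely many open subsets of $M$ with (P). Any choice of points of $\Sigma_s$, with $s\downarrow0$, has a cluster point in $\Sigma_0$. Hence the same open sets cover $\Sigma_s$ for small $s$. Fix $s\in(0,1)$ such that $\Sigma_s$ has (P) and $s\kappa/(2d)\le L$.

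Write $u_s:=(1-s)y+su$ and $W_s:=\{u_s\mid u\in W\}$. Define a convex Lipschitz function $l$ on $X$ by $l(u_s):=s(k+Lh)(u)$. Let $u,w\in W$ and $v^*\in M(w_s)$. Monotonicity gives $\langle y-w,v^*\rangle\le\langle y-w,y^*\rangle$. Using the convexity of $k$ and then (5), we obtain
$$\begin{aligned}\Delta_k(w_s,v^*;u)&\le(1-s)\Delta_k(y,y^*;w)+\langle w-u,v^*\rangle+k(w)-k(u)\\&\le(1-s)\kappa+Lh(u)+s^{-1}\Delta_l(w_s,v^*;u_s).\end{aligned}\tag{6}$$

Put $\eta:=s\kappa/(2d)$. Let $j$ be convex and $\eta$-Lipschitz, and apply (4) to $l+j$ and any finite subset of $W_s$ containing $\{u_s\mid u\in F\}$. The resulting pair satisfies $\Delta_l\le\eta sd$ on that subset, so it belongs to $\Sigma_s$ by (6). Therefore Lemma 3 applies to $W_s$, $l$ and $\Sigma_s\cap M|_{W_s}$. It gives $(v,v^*)\in M|_{W_s}$ with $\Delta_l(v,v^*;\cdot)\le\eta sd$ on $W_s$. By (6), and since $h\le d$ on $W$,
$$\Delta_k(v,v^*;u)\le\kappa-\frac{s\kappa}{2}+Lh(u)\le\kappa+\Big(L-\frac{s\kappa}{2d}\Big)h(u)\qquad\forall u\in W.$$
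So $\lambda(v)\le L-s\kappa/(2d)$, while $\|v-y\|\le sd$. This contradicts the choice of $y$. ■

**Proof of Theorem 2.** (i)$\Rightarrow$(ii) holds because operators of type (D) have (P).

(ii)$\Rightarrow$(iii). Suppose $\mathcal Z\ne\emptyset$. Choose an open ball $O\subset U$ on which $M$ is bounded and such that $\mathcal Z\cap M|_O\neq\emptyset$. This intersection is closed in the product of $O$ and a $w^*$-compact ball. It is therefore Čech-complete, hence a Baire space. By (ii), it is covered by countably many relatively closed sets with (P), and one of them has nonempty relative interior.

After a translation we may thus assume that $(0,0)\in\mathcal Z$, that $W:=RB_X$ is admissible, and that
$$\Sigma:=\{(y,y^*)\in\mathcal Z\mid y\in W,\ |\langle v_m,y^*\rangle|<2\alpha,\ m=1,\dots,N\}$$
has (P), for some $R,\alpha>0$ and unit vectors $v_m$. Let $K$ bound $M(W)$, and choose $r\in(0,R)$ with $(2+K)r<\alpha R$.

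Since $(0,0)\in\mathcal Z$, there is a net $(w_i,w_i^*)$ in $M$, $w^*$-convergent to some $(z,x^*)$, such that
$$\|w_i\|\le r,\qquad|\langle v_m,w_i^*\rangle|\le\alpha,\qquad\langle w_i,w_i^*\rangle\to\langle z,x^*\rangle-\delta,\qquad\delta>0.$$
Put $k(y):=\max\{0,\langle z-y,x^*\rangle\}$. Then $k(w_i)\to0$. By monotonicity, each $(y,y^*)\in M|_W$ satisfies
$$\sup_{u\in W}\Delta_k(y,y^*;u)\ge\lim_i\big(\langle y-w_i,w_i^*\rangle+k(y)-k(w_i)\big)\ge\delta.\tag{7}$$

Choose $\eta>0$ with $2R\eta\le\min\{r,\delta/4\}$. Let $j$ be convex and $\eta$-Lipschitz, let $0<\kappa\le\min\{r,\delta/2\}$, and let $F\subset W$ be a finite set containing $0$ and all $\pm Rv_m$. By (7), Lemma 4 applies to $k+j$. It gives $(y,y^*)\in\mathcal Z\cap M|_W$ with $\Delta_{k+j}(y,y^*;\cdot)\le\kappa$ on $F$, so that $\Delta_k(y,y^*;\cdot)\le2r$ on $F$. Since $\langle y,y^*\rangle\ge0$ and $k\ge0$,
$$\mp R\langle v_m,y^*\rangle\le2r+k(\pm Rv_m)\le(2+K)r+\alpha R<2\alpha R.$$
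Hence $(y,y^*)\in\Sigma$. Lemma 3 now gives a point of $M|_W$ with $\Delta_k\le2R\eta<\delta$ on $W$, contrary to (7).

(iii)$\Rightarrow$(i). Since $\mathcal Z=\emptyset$, Lemma 4 shows that for every admissible $W$, every $x^*\in X^*$ and every $\kappa>0$, some $(y,y^*)\in M|_W$ satisfies
$$\langle y-u,y^*-x^*\rangle\le\kappa\qquad\forall u\in W.\tag{8}$$
We may assume that $(0,0)\in M$, that $\rho B_X\subset U$ for some $\rho>0$, and that $K$ bounds $M(\rho B_X)$. Every $(w,w^*,\tau)\in\mathcal E_0(M)$ satisfies
$$\langle w-y,y^*\rangle+\langle y,w^*\rangle\le\tau\qquad\forall(y,y^*)\in M.\tag{9}$$
Taking $y\in\rho B_X$ gives
$$\rho\|w^*\|\le\tau+K(\rho+\|w\|).\tag{10}$$

Fix $(z,x^*,t)\in\mathcal E(M)$ and $R>\|z\|$. Note that $t\ge0$, by (9). The set
$$D:=\{w\mid(w,w^*,t+1)\in\mathcal E_0(M)\text{ for some }w^*\}$$
is convex, contains $0$, and has $z$ in its $w^*$-closure. By the Moreau-Rockafellar theorem [26], the support function of $D\cap RB_X$ is the inf-convolution of those of $D$ and $RB_X$. So $z$ also lies in the $w^*$-closure of $D_1:=\operatorname{cl}(D\cap RB_X)$. By (9) and (10), there is a constant $K_1$ such that
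$$\langle w-y,y^*\rangle\le K_1\qquad\forall w\in D_1,\ \forall(y,y^*)\in M|_{RB_X}.$$

Let $\theta\in(0,1)$. Then $\theta D_1\subset U$. For $(y,y^*)\in M|_{\theta D_1}$, taking $w=y/\theta$ gives $\langle y,y^*\rangle\le\theta K_1/(1-\theta)$. Hence $\theta D_1$ is admissible, by (10).

Choose $(y_\theta,y_\theta^*)$ as in (8), with $W=\theta D_1$ and $\kappa=1-\theta$. Taking $u=0$ in (8) and using (10), we see that $y^*_\theta$ is bounded independently of $\theta$. Letting $u\to\theta z$ weak* in (8), we get
$$\langle z-y_\theta,x^*-y_\theta^*\rangle\le(1-\theta)(1+R\|x^*-y_\theta^*\|).$$
As $\theta\uparrow1$, this yields $\langle z,x^*\rangle\le\Phi_M(z,x^*)\le t$. Theorem B completes the proof. ■

The calculus rules follow by sorting the points of the graph according to the size of their multipliers.

**Theorem 5** *Let $X$ and $E$ be Banach spaces.*

(i) *Let $S$ be of type (D) on $E$, and let $A:X\to E$ be linear and continuous. If $A^*SA$ is maximal monotone and its domain has nonempty interior, then it is of type (D).*

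(ii) *Let $S,T$ be of type (D) on $X$. If $S+T$ is maximal monotone and its domain has nonempty interior in its closed affine hull, then it is of type (D).*

**Proof.** (i) The graph of $A^*SA$ is the union of the sets (3), so Theorem 2 applies.

(ii) After a translation, the closed affine hull is a subspace $Y$. Maximality gives $S+T=S+T+N_Y$. Therefore $S+T=(A^*(S\times T)A)^X$, where $A:Y\to X\times X$ is the diagonal map. Apply (i) and Lemma 1. ■

**Remark 1** In (ii) the affine hull may have any dimension, and nothing else is required of the relative position of $\operatorname{dom}S$ and $\operatorname{dom}T$. In particular, they may be properly separated by a closed hyperplane.

## 4 Calculus in the nonreflexive setting

We now show that the interiority assumption of Theorem 5 cannot be dropped in any nonreflexive space.

**Theorem 6** *Let $X$ be nonreflexive, and let $H\subset X$ be a closed hyperplane through the origin. There is an operator $S$ of type (D) such that $S+N_H$ is maximal monotone but not of type (D).*

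*Moreover, there is a constant $c$ such that each $(x,x^*)\in S+N_H$ admits $s^*\in Sx$ with $x^*-s^*\in H^\perp$ and $\|s^*\|\le c\|x^*\|$. In particular, $S+N_H$ has (P).*

Note that $N_H$ is of type (D), by Lemma 1(i). The operator $S$ will come from the following lemma.

**Lemma 7** *Let $\Omega$ be a closed convex cone in a Banach space $E$, and let $J$ be a bounded operator on a Hilbert space $\mathcal H$ with $J^*=-J$. Let $\Pi:\Omega\to\mathcal H$ be continuous, additive and positively homogeneous. Put*
$$\mathcal K:=\{(x,x^*)\in\Omega\times E^*\mid\langle u,x^*\rangle\le\langle J\Pi x,\Pi u\rangle\ \ \forall u\in\Omega\}.$$
*Then $\{(x,x^*)\in\mathcal K\mid\langle x,x^*\rangle=0\}$ is of type (D).*

**Proof.** The set $\mathcal K$ is a closed convex cone, and the duality product is nonpositive on it. We apply Theorem A to its indicator function. So let $(z,y^*)\in E^{**}\times E^*$ satisfy
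$$\langle x,y^*\rangle+\langle z,x^*\rangle\le0\qquad\forall(x,x^*)\in\mathcal K.\tag{11}$$
We must show that $\langle z,y^*\rangle\le0$. Define
$$\Lambda:=\{(x^*,h)\in E^*\times\mathcal H\mid\langle u,x^*\rangle\le\langle h,\Pi u\rangle\ \ \forall u\in\Omega\},\qquad p(h):=\inf_{(x^*,h)\in\Lambda}-\langle z,x^*\rangle.$$

Continuity at $0$ gives $\|\Pi u\|\le c_1\|u\|$ for some $c_1$. By the sandwich theorem, each $h$ admits $x^*$ with $(x^*,h)\in\Lambda$ and $\|x^*\|\le c_1\|h\|$. Also $p(0)=0$, by (11) with $x=0$. Hence $p$ is finite, sublinear and continuous, and it is the support function of the weakly compact convex set $\partial p(0)$.

Condition (11) says that $\langle x,y^*\rangle\le p(J\Pi x)$ on $\Omega$. By the minimax theorem, there is $\pi\in\partial p(0)$ such that $\langle x,y^*\rangle\le\langle\pi,J\Pi x\rangle$ on $\Omega$. This means that $(y^*,J^*\pi)\in\Lambda$. Consequently,
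$$-\langle z,y^*\rangle\ge p(J^*\pi)\ge\langle\pi,J^*\pi\rangle=0.\qquad■$$

Our construction places a triangular skew matrix, as in Gossez's example [12], at each vertex of a tree. The use of large coefficients to force repeated weak* limits goes back to Mazurkiewicz [18]; see Ostrovskii [19] for convex sets and trees. We partition the positive integers into the sets
$$I_n:=\{2^n,\ 3\cdot2^n,\ 5\cdot2^n,\dots\},\qquad n\ge0.$$

Since $H$ is nonreflexive, it contains a basic sequence $(z_j)_{j\ge1}$ which is bounded away from zero and has bounded partial sums (Singer [23], Pełczyński [20]). Let $Y$ be its closed span. The coordinate functionals $z_j^*\in Y^*$ form a $w^*$-null sequence. By summation by parts, the vectors $e_j:=z_1+\dots+z_j$ form a bounded basis of $Y$, with coordinate functionals $e_j^*=z_j^*-z_{j+1}^*$.

Put $\sigma:=z_1^*$, so that $\sigma(y)=\sum_je_j^*(y)$. Write
$$f_m:=e_{2m-1},\quad g_m:=e_{2m},\quad a_m:=e_{2m-1}^*,\quad b_m:=e_{2m}^*\quad(m\ge1),\qquad a_0:=0,$$
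$$C:=\{y\in Y\mid e_j^*(y)\ge0\ \ \forall j\},\qquad C_0:=\{y\in C\mid\sup_m4^ma_m(y)<\infty\}.$$
The coefficient map $C\to\ell_1$ is continuous, because the coefficients are nonnegative and both they and their sum depend continuously on $y$.

For $m\in I_n$ and $y\in C$, define
$$q_m(y):=8^n\sum_{l\in I_n,\ l>m}b_l(y)-4^na_n(y)-\sum_{l<m}\big(a_l(y)+b_l(y)\big).$$
Each $q_m$ is continuous on $C$. Since $2^n\le m$, we have $|q_m(y)|\le2m^3\sigma(y)$. Hence the skew form
$$\omega(y,u):=\sum_{m\ge1}\big(q_m(y)a_m(u)-a_m(y)q_m(u)\big)$$
converges absolutely on $C_0\times C_0$. By Fubini's theorem,
$$\omega(y,u)=\sum_je_j^*(u)\,\omega(y,e_j)\qquad\forall y,u\in C_0.\tag{12}$$
On the basis vectors we find
$$\begin{aligned}\omega(y,g_l)&=-8^n\sum_{m\in I_n,\ m<l}a_m(y)+\sum_{m>l}a_m(y)\qquad(l\in I_n),\\ \omega(y,f_m)&=q_m(y)+4^m\sum_{l\in I_m}a_l(y)+\sum_{l>m}a_l(y).\end{aligned}\tag{13}$$
For fixed $j$, the sequence $(\omega(e_i,e_j))_i$ is bounded. So (13) defines $\omega(y,e_j)=\sum_ie_i^*(y)\omega(e_i,e_j)$ for every $y\in C$.

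**Lemma 8** *The operator*
$$M:=\{(y,y^*)\in C_0\times Y^*\mid\langle y,y^*\rangle=0,\ \ \langle u,y^*\rangle\le\omega(y,u)\ \ \forall u\in C_0\}$$
*is maximal monotone on $Y$, and it is not of type (D).*

**Proof.** For $(y,y^*),(u,u^*)\in M$ we have
$$\langle y-u,y^*-u^*\rangle\ge-\omega(u,y)-\omega(y,u)=0.$$
Now let $(y,y^*)\in Y\times Y^*$ be monotonically related to $M$. Since $M$ is a skew cone,
$$\langle y,y^*\rangle\ge0,\qquad\langle y,u^*\rangle+\langle u,y^*\rangle\le0\quad\forall(u,u^*)\in M.\tag{14}$$
The pairs $(0,-e_j^*)$ belong to $M$, so $y\in C$. Put $R_j:=\sup_i|\omega(e_j,e_i)|$. For $N\ge j$, (12) shows that
$$\Big(e_j,\ \sum_{i\le N}\omega(e_j,e_i)e_i^*-R_jz_{N+1}^*\Big)\in M.$$
Insert this pair in (14) and let $N\to\infty$. We obtain
$$\langle e_j,y^*\rangle\le\omega(y,e_j)\qquad\forall j.\tag{15}$$

Let $\mu:=\sup_j|\langle e_j,y^*\rangle|$. By (15) and the first line of (13),
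$$8^n\sum_{m\in I_n}a_m(y)\le\mu+\sigma(y)\qquad\forall n\ge0.$$
Hence the last two terms in the second line of (13) tend to $0$ as $m\to\infty$. Using (15) again, together with the definition of $q_m$, we get
$$\limsup_{m\to\infty,\ m\in I_n}\langle f_m,y^*\rangle\le-4^na_n(y)-\sigma(y)\qquad\forall n\ge0.\tag{16}$$
In particular,
$$\sup_n4^na_n(y)\le\mu\le\|y^*\|\sup_j\|e_j\|,\tag{17}$$
so $y\in C_0$. By (12) and (15), $y^*\le\omega(y,\cdot)$ on $C_0$. Thus $\langle y,y^*\rangle\le0$, and (14) gives equality. Therefore $(y,y^*)\in M$, and $M$ is maximal.

Finally, let $z\in Y^{**}$ be a $w^*$-cluster point of $(f_m)_{m\in I_0}$. For every $(y,y^*)\in M$, inequality (16) with $n=0$ gives
$$\langle z-y,\sigma-y^*\rangle=1-\langle z,y^*\rangle-\sigma(y)\ge1.$$
So (1) fails. ■

**Proof of Theorem 6.** Consider the closed convex cone
$$\Omega:=\{(y,t)\in C\times\mathbb R\mid4^ma_m(y)\le t\ \ \forall m\}.$$
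Let $\mathcal H:=\ell_2\times\ell_2$, $J(h,h'):=(h',-h)$, and
$$\Pi(y,t):=\big((2^ma_m(y))_m,\ (2^{-m}q_m(y))_m\big).$$
The coordinates of $\Pi$ are continuous, and their absolute values are bounded by $2^{-m}t$ and $2^{1-m}m^3\sigma(y)$, respectively. So $\Pi$ is continuous on $\Omega$. Moreover, $\langle J\Pi(y,t),\Pi(u,t')\rangle=\omega(y,u)$.

Apply Lemma 7 in $Y\times\mathbb R$, and then exchange the real variable with its dual variable. By Lemma 1(ii), the resulting operator $S_0$ is of type (D). Explicitly, $((y,\zeta),(y^*,t))\in S_0$ if and only if
$$(y,t)\in\Omega,\qquad\langle y,y^*\rangle+\zeta t=0,\qquad\langle u,y^*\rangle+\zeta t'\le\omega(y,u)\quad\forall(u,t')\in\Omega.$$
For $\zeta=0$ this means that $(y,y^*)\in M$ and $t\ge\sup_m4^ma_m(y)$.

Fix $e\in X\setminus H$, identify $Y\times\mathbb R$ with $Y\oplus\mathbb Re$, and put $S:=S_0^X$. Adding an element of $H^\perp$ to a functional changes its value at $e$ arbitrarily and does not change it on $Y$. Hence $S+N_H=M^X$, and the first assertion follows from Lemmas 1(i) and 8.

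Given $(x,x^*)\in S+N_H$, let $s^*$ agree with $x^*$ on $H$ and satisfy $\langle e,s^*\rangle=\sup_m4^ma_m(x)$. Then $s^*\in Sx$, and (17) gives the required bound. Property (P) follows from Lemma 1(iii), applied to $S\times N_H$ and the diagonal map. ■

**Corollary 9** *For a Banach space $X$, the following assertions are equivalent:*

(i) *$X$ is reflexive;*

(ii) *condition (2) holds whenever $S,T$ are of type (D) and $S+T$ is maximal monotone;*

(iii) *every maximal monotone sum of two operators of type (D) on $X$ is of type (D).*

**Proof.** Mazur's theorem gives (i)$\Rightarrow$(ii), Theorem C gives (ii)$\Rightarrow$(iii), and Theorem 6 gives (iii)$\Rightarrow$(i). ■

**Remark 2** For convex functions, the exact sum rule implies the closure condition in every Banach space [6, Corollary 4]. By Corollary 9, the corresponding implication for operators of type (D) holds only in reflexive spaces. Theorem 6 also shows that a maximal monotone operator with (P) need not be of type (D) when its domain has empty interior.

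## 5 Linear calculus and quasi-reflexivity

Recall that $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$. This property passes to duals, quotients and finite products [5].

**Theorem 10** *For a Banach space $X$, the following assertions are equivalent:*

(i) *$X$ is quasi-reflexive;*

(ii) *if $S$ is a linear operator of type (D) on a Banach space $E$, $A:X\to E$ is linear and continuous, and $A^*SA$ is maximal monotone, then $A^*SA$ is of type (D);*

(iii) *every maximal monotone sum of two linear operators of type (D) on $X$ is of type (D);*

(iv) *every maximal monotone sum of two skew linear operators of type (D) on $X$ is of type (D).*

The main step is the following construction.

**Lemma 11** *If $X$ is not quasi-reflexive, there are skew linear operators $S,T$ of type (D) on $X$ whose sum is maximal monotone but not of type (D).*

**Proof.** By Davis and Johnson [8], $X$ contains a bounded basic sequence $(z_i)_{i\geq0}$, bounded away from zero, such that
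$$c:=\sup_{0\le j\le k}\Big\|\sum_{i=j}^kz_{i(i+1)/2+j}\Big\|<\infty.$$
The subsequences corresponding to different $j$ partition the sequence. Relabel its terms as $f_m,g_m$ ($m\ge1$), so that for each $n\ge0$ the partial sums of $(f_m)_{m\in I_n}$ and of $(g_m)_{m\in I_n}$ have norm at most $c$. By Lemma 1(i), it suffices to construct $S$ and $T$ on the closed span $Y$ of these vectors.

Let $a_m,b_m\in Y^*$ be the coordinate functionals of $f_m,g_m$, and put $a_0:=0$. Both sequences are bounded and $w^*$-null. Let $Y_0$ be the linear span of the basis.

*The operators.* For $m\in I_n$ define $q_m\in Y^*$ by
$$q_m:=8^nb_m-4^na_n\quad\text{if }m=2^n,\qquad q_m:=8^n(b_m-b_{m-2^{n+1}})\quad\text{otherwise}.$$
Then $\|q_m\|=O(m^3)$, and
$$\sum_{m\in I_n,\ m\le l}q_m=8^nb_l-4^na_n\qquad\forall l\in I_n.\tag{18}$$
With $w_m:=R\,2^{\lceil m/2\rceil}$, define
$$Py:=(w_ma_m(y))_m,\qquad Qy:=(q_m(y)/w_m)_m,\qquad Vh:=\sum_mh_mf_m/w_m.$$
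Here $P$ is defined on $D:=\{y\in Y\mid Py\in\ell_2\}$ and has closed graph. The maps $Q:Y\to\ell_2$ and $V:\ell_2\to Y$ are bounded, and $PV=\mathrm{Id}$. Choose $R$ so large that $\|QV\|<1$. Let $J$ be the rotation of $\ell_2$ through a right angle in each pair of coordinates $(2i-1,2i)$, so that $J^*=J^{-1}=-J$. Put
$$\omega(y,u):=\langle Qy,Pu\rangle-\langle Py,Qu\rangle=\sum_m\big(q_m(y)a_m(u)-a_m(y)q_m(u)\big),$$
$$\begin{aligned}S&:=\{(y,y^*)\in D\times Y^*\mid\langle u,y^*\rangle=\langle JPy,Pu\rangle+\omega(y,u)\ \ \forall u\in D\},\\T&:=\{(y,y^*)\in D\times Y^*\mid\langle u,y^*\rangle=-\langle JPy,Pu\rangle\ \ \forall u\in D\}.\end{aligned}$$
Both operators are linear and skew.

*They are of type (D).* Since $D=\ker P\oplus V(\ell_2)$, we have $(y,y^*)\in T$ if and only if $y^*\in(\ker P)^\perp$ and $Py=JV^*y^*$. So $T$ is the image of $N_{\ker P}$ under
$$(z,y^*)\mapsto(z+VJV^*y^*,\ y^*).$$
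This map preserves the duality product, and Lemma 1 shows that $T$ is of type (D).

The operator $P_1:=P-JQ$ on $D$ has closed graph, and it has the bounded right inverse $V(\mathrm{Id}-JQV)^{-1}$. By the same argument, the operator defined by the form $\langle JP_1y,P_1u\rangle$ is of type (D). Expanding this form gives
$$\langle JPy,Pu\rangle+\omega(y,u)=\langle JP_1y,P_1u\rangle-\langle JQy,Qu\rangle.$$
So $S$ is the image of that operator under $(z,y^*)\mapsto(z,y^*-Q^*JQ^{**}z)$. By Lemma 1(ii), $S$ is of type (D).

*Their sum is maximal.* For $u\in Y_0$, only finitely many of the numbers $a_m(u)$, $q_m(u)$ are nonzero. So the series for $\omega(u,\cdot)=-\omega(\cdot,u)$ defines an element of $Y^*$, and $(u,\omega(u,\cdot))\in S+T$.

Let $(y,y^*)\in Y\times Y^*$ be monotonically related to $S+T$. Testing with all real multiples of these pairs gives $\langle u,y^*\rangle=\omega(y,u)$ for $u\in Y_0$. That is,
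$$\begin{aligned}\langle g_m,y^*\rangle&=-8^n\big(a_m(y)-a_{m+2^{n+1}}(y)\big)\qquad(m\in I_n),\\ \langle f_m,y^*\rangle&=q_m(y)+4^ma_{2^m}(y).\end{aligned}\tag{19}$$
Let $\varphi_n,\gamma_n\in Y^{**}$ be $w^*$-cluster points of the partial sums of $(f_m)_{m\in I_n}$ and $(g_m)_{m\in I_n}$, respectively. Put
$$\psi_n:=\varphi_n+\sum_{m\in I_n}2^{-m}\gamma_m,$$
so that $\|\psi_n\|\le2c$. Summing the first line of (19) over $I_n$ gives
$$\langle\gamma_n,y^*\rangle=-8^na_{2^n}(y).\tag{20}$$
The second line therefore reads $\langle f_m+2^{-m}\gamma_m,y^*\rangle=q_m(y)$. Summing over $I_n$ and using (18), we get
$$\langle\psi_n,y^*\rangle=-4^na_n(y).\tag{21}$$

Hence $|a_n(y)|\le2c\,4^{-n}\|y^*\|$. Since $w_m^2=O(2^m)$, it follows that $y\in D$ and that
$$t^*:=-\sum_m(JPy)_mw_ma_m$$
converges absolutely in $Y^*$. Thus $(y,t^*)\in T$, and
$$\langle u,y^*-t^*\rangle=\langle JPy,Pu\rangle+\omega(y,u)\qquad\forall u\in Y_0.$$
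For $u\in D$, the partial sums $u_N$ of its basis expansion satisfy $u_N\to u$ and $Pu_N\to Pu$. So the last identity extends to $D$. This means that $(y,y^*-t^*)\in S$, and hence $(y,y^*)\in S+T$.

*Their sum is not of type (D).* Put $z:=\gamma_0+\psi_0$. Since $1\in I_0$, we have $\langle z,a_1\rangle=1$. For every $(y,y^*)\in S+T$, equations (20) and (21) give $\langle z,y^*\rangle=-a_1(y)$. Therefore
$$\langle z-y,a_1-y^*\rangle=1\qquad\forall(y,y^*)\in S+T,$$
and (1) fails. ■

**Proof of Theorem 10.** For (ii)$\Rightarrow$(iii), use $S\times T$ and the diagonal map. The implication (iii)$\Rightarrow$(iv) is trivial, and (iv)$\Rightarrow$(i) is Lemma 11.

For (i)$\Rightarrow$(ii), we first recall a classical fact (see [9]). *If $B$ is quasi-reflexive and $\Gamma\subset B^*$ is a subspace, then each point of the $w^*$-closure of $\Gamma$ lies in the $w^*$-closure of a ball of $\Gamma$.* Indeed, after passing to a quotient of $B$, we may assume that $\Gamma$ is total. Then $\Gamma^\perp\subset B^{**}$ meets $B$ only at $0$, so it is finite-dimensional. Hence, for some $c>0$,
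$$\sup_{\gamma\in\Gamma,\ \|\gamma\|\le1}\langle b,\gamma\rangle=\operatorname{dist}(b,\Gamma^\perp)\ge c\|b\|\qquad\forall b\in B,$$
and the bipolar theorem gives the assertion.

Now let $M:=A^*SA$ be maximal monotone. Its graph is a closed subspace, and it is the image of the Banach space $\{(x,s^*)\mid(Ax,s^*)\in S\}$ under $(x,s^*)\mapsto(x,A^*s^*)$. By the open mapping theorem, every bounded subset of $M$ lies in one of the sets (3). Thus $M$ has (P).

The duality product is a nonnegative quadratic form on $M$. So there are a Hilbert space $\mathcal H$ and a linear map $\pi:M\to\mathcal H$ with $\|\pi(y,y^*)\|^2=\langle y,y^*\rangle$. Consider the subspace
$$\Gamma:=\{(y,y^*,\pi(y,y^*))\mid(y,y^*)\in M\}$$
of the dual of the quasi-reflexive space $X^*\times X\times\mathcal H$.

Let $(z,x^*,t)\in\mathcal E(M)$. The set whose convex hull defines $\mathcal E_0(M)$ is already convex. By weak compactness in $\mathcal H$, there is therefore $h\in\mathcal H$ with $\|h\|^2\le t$ such that $(z,x^*,h)$ lies in the $w^*$-closure of $\Gamma$. By the fact above, it lies in the $w^*$-closure of a ball of $\Gamma$. Since that ball is convex, its closure does not change when $\mathcal H$ is given the norm topology.

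We obtain a bounded net $(y_i,y_i^*)$ in $M$ which $w^*$-converges to $(z,x^*)$ and satisfies $\langle y_i,y_i^*\rangle\to\|h\|^2$. Property (P) gives $\langle z,x^*\rangle\le t$, and Theorem B shows that $M$ is of type (D). ■

**Example 1** The James space is quasi-reflexive and not reflexive. On it, every maximal monotone sum of two linear operators of type (D) is of type (D), while the same statement without linearity is false. On $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$, it is false already for skew linear operators.
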